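# SOFT BASELINES ACT AS NEGATIVE χ² PENALTIES IN FINITE-STEP POLICY MIRROR DESCENT WITH LONG RESPONSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-temperature regression shares its population optimum with a KL–χ² objective whose χ² coefficient is positive. Yet it has been observed to collapse in settings where that objective and the mean baseline keep training. We analyze the training loop itself, with sampled groups, several mini-batch steps per rollout, and heavy-ball momentum. We take the limit of large response length $H$ for arbitrary smooth finite-context policies, with a final-answer verifier, a small update temperature, and $H^\alpha$ groups per mini-batch, where $1/2<\alpha<1$. Within an explicit stability window, regression follows the same flow as the explicit objective with a *negative* coefficient, equal to the mean reward minus the expected baseline. Past the lower edge of this window, sampling noise displaces the policy within $O(\log H)$ rollout rounds, in a direction whose sign is independent of the reward. For steering-vector policies the failure is global: at learning rates $1/H\ll\eta\ll H^{\alpha-1}$, training spends a vanishing fraction of its time in any bounded set. On a two-token task, no learning rate $o(H^{\alpha-1})$ lets a finite baseline temperature improve the average reward in $o(H)$ rounds, beyond a polylogarithmic transient. The mean baseline nearly attains the optimum in $O(H^{1-\alpha}\log H)$ rounds. At learning rates of order $1/H$, resetting momentum at each rollout removes the instability.

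## 1 INTRODUCTION

Several methods for reinforcement learning with verifiable rewards (RLVR) fit log-probability ratios to baseline-adjusted rewards. Kimi K1.5 subtracts the mean reward (Kimi Team, 2025). A\*PO subtracts a soft maximum computed at a separate baseline temperature (Brantley et al., 2025). Anonymous (2026) shows that each baseline temperature at or above the update temperature gives the population optimum of a mixed KL–χ² objective, with a coefficient in $[0,1/4)$.

The experiments in that paper pose a problem that the optimum cannot resolve. All the ideal policies are nearly perfect, but regression with a finite baseline temperature fails and regression with the mean does not. In a paired run, the explicit objective with the matching coefficient stays stable. Regression instead loses its accuracy while almost all sequence ratios become tiny. The paper leaves open how parameterization and stochastic optimization produce these differences.

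We answer this question for finite-context policies trained with heavy-ball momentum on long responses. Finite-step regression does behave like a mixed objective, but its coefficient has the opposite sign. A positive χ² penalty pulls the policy toward the latest rollout policy. Since that anchor trails the parameters, the pull acts as friction. A soft baseline pushes away from the anchor and acts as negative friction, with strength proportional to response length.

Under the assumptions of Section 2.3, we prove four results. Theorem 1 gives one limiting flow for both objectives and every group baseline. Theorem 2 shows that the lower edge of its stability window is sharp and describes the run beyond it. Both allow any smooth parameterization. Theorem 3 turns the local instability into a global failure for steering-vector policies in any dimension. Theorem 4 gives a polynomial separation in rollout rounds between the mean baseline and every finite baseline temperature.

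## 2 BACKGROUND AND RELATED WORK

We describe the training loop, review earlier accounts of baselines and staleness, and then state our assumptions.

### 2.1 Regression and explicit updates in RLVR

A group consists of a prompt $x$ and $n\ge2$ independent responses from a rollout policy $\pi_{\theta'}$. Prompts have a fixed distribution with full support on a finite set. Rewards $r_i$ are binary, and $j$ denotes the number of successes in the group.

**Baselines.** A baseline is a function $V(j)$, and $A_i=r_i-V(j)$. The soft baseline at temperature $b$ is

$$V_b(j)=b\log\left(1-\tfrac jn+\tfrac jn e^{1/b}\right).$$

Its endpoints are the group maximum at $b=0$ and the group mean at $b=\infty$.

**Objectives.** Let $q_i=\pi_\theta(y_i\mid x)/\pi_{\theta'}(y_i\mid x)$, and let $\beta>0$ be the update temperature. The per-response objectives are

$$\text{regression: } -\frac{(\beta\log q_i-A_i)^2}{2\beta},\qquad \text{explicit: } q_iA_i-\beta(q_i\log q_i-q_i+1)-\frac{\xi(j)}2(q_i-1)^2.$$

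Their gradients agree at $q_i=1$. Allowing arbitrary real functions $V$ and $\xi$ covers the fixed, adaptive, and paired coefficients of Anonymous (2026).

**Training loop.** Round $t$ freezes $\theta'=\theta_t$ and draws $K$ independent mini-batches of $B$ groups. Each is used once, in the step

$$v\leftarrow\gamma v+\eta\,\widehat g(\theta),\qquad \theta\leftarrow\theta+v.\tag{1}$$

Here $\widehat g$ is the average per-response gradient and $\gamma\in[0,1)$. We write $v_t$ for the momentum entering round $t$. Unless stated otherwise, $v_0=0$ and momentum is carried between rounds. The *reset* variant sets it to zero at the start of each round.

### 2.2 Baselines, staleness, and collapse

**Fitted policies.** Xu et al. (2026) identify the mixed objective of the mean baseline. Sakhi et al. (2026) obtain a negative multiplier at matched temperatures with finite groups, and argue that raising the baseline temperature restores a positive one. The coefficient governing our dynamics is negative at every finite baseline temperature. Arnal et al. (2025) find a transition at the mean baseline for tabular off-policy REINFORCE run to convergence. Huang et al. (2026) prove convergence of Kimi-style methods for softmax linear policies when each regularized subproblem is approximately solved. They also show that baselines at or below the mean give a convex loss in that class.

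**Stale gradients.** Marek and Ryabinin (2026) observe that a negative expected advantage repels the learner from its sampler. This is the force in our analysis. Li et al. (2026) describe linear growth of staleness bias between synchronizations. Ghosh et al. (2026) use a scalar mean-field model of GRPO in which momentum supplies inertia and lag reduces damping. Their threshold is set by the curvature of the reward objective. Ours involves the baseline gap and the Fisher information, and it applies even in directions where the reward is flat. Song et al. (2026) measure a stability boundary in learning rate times lag, and model it by assuming that drift persists across synchronizations. We derive such persistence from the sampled algorithm and follow it beyond the linear regime. Resetting optimizer state was studied empirically in value-based RL by Asadi et al. (2023).

### 2.3 Long responses and scope of our analysis

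The following assumptions hold throughout.

1. **Finite context.** A response has $H$ tokens from a finite vocabulary. The next-token law $\pi_\theta(a\mid x,\omega)$ depends on the prompt and the last $m$ tokens $\omega$, starting from a fixed context. It is positive and smooth in $\theta\in\mathbb R^d$, and otherwise arbitrary.
2. **Final-answer verifier.** For each prompt, the reward is a nonconstant function of the last $m$ tokens.
3. **Scaling.** As $H\to\infty$, the quantities $d,m,n,K,\gamma,V,\xi$ and the architecture stay fixed. We take $B=\lceil H^\alpha\rceil$ with $\alpha\in(1/2,1)$, $\beta=O(1/H)$, and $\eta H=o(B)$.

Write

$$c=\eta H,\qquad \sigma=\eta\sqrt{H/B}.$$

The sampling noise in one step has size $\sigma$. The condition $c=o(B)$ makes its accumulated effect vanish over the $1/\eta$ steps that on-policy training needs to make progress. When $c$ converges, we also write $c$ for its limit.

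## 3 THE SIGNED SPECTRUM OF FINITE-STEP TRAINING

We first identify the limiting dynamics and their stability window. We then study training outside the window, locally and globally. Appendix A contains all proofs.

For each prompt, the contexts form an ergodic Markov chain with stationary law $\nu_{x,\theta}$. Let $p_x(\theta)\in(0,1)$ be the stationary pass rate. Define the KL divergence and Fisher information per token by

$$\mathrm{kl}_x(\theta',\theta)=\sum_\omega\nu_{x,\theta'}(\omega)\,\mathrm{KL}\big(\pi_{\theta'}(\cdot\mid x,\omega)\,\|\,\pi_\theta(\cdot\mid x,\omega)\big),\qquad F_x(\theta')=\nabla_\theta^2\,\mathrm{kl}_x(\theta',\theta)\big|_{\theta=\theta'}.$$

With $j\sim\mathrm{Bin}(n,p)$, put $\psi(p)=p-\mathbb EV(j)/n$ and

$$\kappa(p)=\begin{cases}p-\mathbb EV(j)&\text{for regression},\\ \mathbb E\,\xi(j)&\text{for the explicit objective}.\end{cases}$$

We call $\kappa$ the *effective coefficient*. Finally, set

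$$J(\theta)=\mathbb E_x\,\psi(p_x(\theta)),\qquad G(\theta)=\mathbb E_x\big[\kappa(p_x(\theta))F_x(\theta)\big].$$

The function $\psi$ is strictly increasing for every soft baseline, including the two endpoints.

The optimizer enters through polynomials in a scalar $s$. Let $u_1=w_1=1$, $w_{k+1}=\gamma w_k-su_k$, and $u_{k+1}=u_k+w_{k+1}$. Define

$$R(s)=\gamma w_K,\qquad U(s)=\sum_{k=1}^Ku_k,\qquad \Phi(s)=U+\frac{\gamma u_K^2}{1-R}.$$

For the reset variant, set $R=0$ and $\Phi=U$. These functions act on symmetric matrices through their eigenvalues. The factor $R$ multiplies the momentum over one round.

**Proposition 1 (Stability window).** *Suppose $K\ge2$, $\gamma>0$, and momentum is carried. There is a unique $s_*>0$ with $R(-s_*)=1$, and $R(s)>1$ for $s<-s_*$. Moreover, $s_*\to0$ as $K\to\infty$. If $K=1$, $\gamma=0$, or momentum is reset, put $s_*=\infty$. In every case, $|R|<1$ and $\Phi>0$ on*

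$$I=\big(-s_*,\,2(1-\gamma)\big).$$

**Theorem 1 (Common limiting flow).** *Use either objective and suppose $c$ has a finite limit. Let $\bar\theta$ solve*

$$\dot{\bar\theta}=c\,\Phi\big(cG(\bar\theta)\big)\nabla J(\bar\theta),\qquad\bar\theta(0)=\theta_0,$$

*with all eigenvalues of $cG(\bar\theta)$ in $I$ on $[0,T]$. Then $J$ is nondecreasing along $\bar\theta$, and*

$$\max_{t\le TH}|\theta_t-\bar\theta(t/H)|\to0$$

*in probability. All sampled ratios in these rounds tend to one, uniformly in probability.*

Regression with baseline $V_b$ therefore has the same flow as the explicit objective with that baseline and

$$\xi(j)=j/n-V_b(j)\le0.$$

As $b$ rises from zero to infinity, $\kappa(p)$ rises from $p-1+(1-p)^n$ to zero. It is strictly negative for every finite $b$. Positive coefficients have a stable range that does not shrink with $K$, while the stable range for negative coefficients shrinks to nothing.

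### 3.1 Training beyond the threshold

Inside the window, a run started at rest needs order $H$ rounds to move a fixed distance. Beyond its lower edge, order $\log H$ rounds suffice.

**Theorem 2 (Sharp onset of instability).** *Use regression with $b<\infty$, $K\ge2$, $\gamma>0$, and constant $c$. Suppose the smallest eigenvalue $s^\circ$ of $cG(\theta^\circ)$ is below $-s_*$. Let $E$ be its eigenspace and $\lambda=R(s^\circ)>1$.*

*(a) Suppose $-s_*$ is not an eigenvalue. For every sufficiently small $\varrho>0$, start with $|\theta_0-\theta^\circ|\le\varrho$ and $|v_0|\le\varrho$. The first round with $|\theta_t-\theta^\circ|>\varrho$ is $O(\log H)$ in probability.*

*(b) Start with $\theta_0=\theta^\circ$ and $v_0=0$. Let $t_H\to\infty$ with $\varrho_H:=\sigma\lambda^{t_H}\to0$. Then $(\theta_{t_H}-\theta^\circ)/\varrho_H$ converges in law to a centered Gaussian with support $E$. If also $\varrho_H\ge H^{-1/3}$ and no $F_x(\theta^\circ)$ vanishes on all of $E$, the largest ratio in mini-batches $2,\dots,K$ of round $t_H$ tends to zero in probability.*

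The distance $\varrho_H$ may shrink arbitrarily slowly. If the gradient of the average pass rate is not orthogonal to $E$, part (b) says that accuracy falls with probability tending to $1/2$. The ratios vanish for correct and incorrect responses alike.

### 3.2 From local instability to collapse

An unstable run might still circulate among good policies. We exclude this for *steering policies*

$$\pi_\theta(a\mid x,\omega)\propto\pi_0(a\mid x,\omega)\,e^{\langle\theta,\phi(x,a)\rangle},$$

where $\pi_0$ is any positive finite-context model and the differences $\phi(x,a)-\phi(x,a')$ span $\mathbb R^d$. Training a vector added to the last hidden state of a frozen network gives this class, after redundant directions are removed.

**Theorem 3 (Global collapse).** *Train a steering policy from any $\theta_0$ by regression with $b<\infty$, $K\ge2$, $\gamma>0$, and $c^2\beta H\to0$. Let $Z\subset\mathbb R^d$ be compact. Assume either that*

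*(a) $c\to\infty$, or that*

*(b) $d=1$, $c$ has a finite limit, and $cG<-s_*$ on $Z$.*

*If $\log^3H\ll M\le H^2$, the fraction of rounds $t<M$ with $\theta_t\in Z$ tends to zero in probability.*

The mean baseline remains stable at the learning rates of part (a).

**Proposition 2 (Mean baseline at large learning rates).** *Train any policy from Section 2.3 by regression with $b=\infty$. Suppose $c$ is bounded away from zero and $c^2\beta H\to0$. If $\dot{\bar\theta}=\frac K{1-\gamma}\nabla J(\bar\theta)$ has a solution on $[0,T]$ with $\bar\theta(0)=\theta_0$, then $\max_{t\le T/\eta}|\theta_t-\bar\theta(\eta t)|\to0$ in probability.*

## 4 CONSEQUENCES FOR TRAINING

### 4.1 A separation in rollout rounds

Consider one prompt and independent binary tokens with $\pi_\theta(1)=1/(1+e^{-\theta})$. The verifier accepts when the last two tokens differ. The pass rate $p(\theta)=2\pi_\theta(0)\pi_\theta(1)$ has maximum $1/2$. Let $P_M$ be its average over the first $M$ rounds, and put $D_b(p)=\mathbb EV_b(j)-p$.

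**Theorem 4 (Round separation and accuracy ceiling).** *On this task, fix $\theta_0\ne0$, $K\ge2$, and $\gamma>0$, and let $\beta\le H^{-3}$. For every $\epsilon>0$, each statement below holds with probability tending to one.*

*(a) Let $b<\infty$ and $\log^3H\ll M\ll H$. For every sequence of learning rates with $c=o(B)$, regression has $P_M\le p(\theta_0)+\epsilon$. If $c\to\infty$, it has $P_M\le\epsilon$.*

*(b) With $b=\infty$ and $c=B/\log H$, regression has $P_M\ge1/2-\epsilon$ for some $M=O(H^{1-\alpha}\log H)$.*

*(c) Let $b<\infty$ and let $c$ be constant. Suppose $c\,p_cD_b(p_c)=2s_*$ for some $p_c\in(p(\theta_0),1/2)$. The pass rate reaches $p_c-\epsilon$ in $O(H)$ rounds, but $P_M\le p_c+\epsilon$ whenever $\log^3H\ll M\le H^2$. With momentum resets, the pass rate reaches $1/2-\epsilon$ in $O(H)$ rounds.*

Since $\alpha$ can be close to one, the gap between (a) and (b) can be almost a full factor of $H$. Part (c) shows how a run can begin well and become unstable because it has improved.

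### 4.2 Connection to the paired experiment

The paired runs of Anonymous (2026) use $K=8$, first-moment parameter $0.9$, $n=4$, and $b=0.5$. At $\gamma=0.9$, the recursion gives $R(-0.029)\approx0.992$ and $R(-0.030)\approx1.014$. Thus $s_*\in(0.029,0.030)$, while $I$ extends up to $0.2$.

| Successes $j$ | 1 | 2 | 3 |
|---|---|---|---|
| Coefficient matched at the optimum | $+0.130$ | $+0.141$ | $+0.091$ |
| Finite-step coefficient $j/n-V_b(j)$ | $-0.227$ | $-0.217$ | $-0.128$ |

Both coefficients vanish in homogeneous groups, so $0\preceq G_{\rm explicit}\preceq-G_{\rm regression}$. Wherever $0.03<c\|G_{\rm regression}\|<0.2$, the explicit run is covered by Theorem 1 and regression by Theorem 2. This agrees with the reported outcomes and with the vanishing ratios of the regression run.

**Remark 1 (Limits of the comparison).** Those experiments use AdamW, gradient clipping, and responses of variable length. A fixed preconditioner can be absorbed into our parameterization, but we do not treat adaptive preconditioning or clipping. Our results also do not explain the reported failures of KL-only updates, for which $\kappa=0$. Finally, finite context makes most tokens nearly independent of the reward. With long-range dependence, the mean baseline can retain a repulsive force at individual prefixes (Marek and Ryabinin, 2026).

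## 5 CONCLUSION AND FUTURE WORK

For finite-context policies with long responses, finite-step training is governed by a signed χ² coefficient. Every finite baseline temperature makes it negative, even when the population optimum corresponds to a positive penalty. With stale steps and carried momentum, it produces a sharp instability, which is global for steering policies at large learning rates. At learning rates of order $1/H$, the instability disappears if the baseline is the mean, if each rollout is used for one step, or if momentum is reset. The reset gives a direct experimental test of the mechanism. Adaptive optimizers and policies with unbounded context remain open.

## A PROOFS FOR THE SIGNED SPECTRUM

Constants $C,\mu>0$ do not depend on $H$ and may change between lines. The exponent $\varepsilon>0$ is fixed and as small as needed. An event has *overwhelming probability* if its complement has probability smaller than every negative power of $H$. A variable with bounded moments of all orders is at most $H^\varepsilon$ with overwhelming probability.

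Given the rollout policy, each iterate is independent of the mini-batch used at that iterate. We can therefore apply one-step bounds conditionally. By a union bound, those of overwhelming probability hold throughout the $O(H^2)$ rounds considered. We often use that $\sigma$ and $\eta/\sigma$ are both $O(H^{-(1-\alpha)/2})$.

### A.1 One optimizer step

**Lemma 1.** *Let $y\sim\pi_{\theta'}(\cdot\mid x)$. For a function $f$ of context and token with $|f|\le1$ and stationary mean $\bar f$, put $S_f=\sum_{l=1}^Hf(\omega_l,y_l)-H\bar f$. Then*

$$|\mathbb ES_f|+|\mathbb E\,rS_f|\le C,\qquad \mathbb E|S_f|^k\le C_kH^{k/2}.$$

*These bounds are uniform for $\theta'$ in compact sets, and on all of $\mathbb R^d$ for steering policies. On compact sets, the pass rate and its gradient converge exponentially to $p_x$ and $\nabla p_x$, and the score $X=\nabla\log\pi_{\theta'}(y\mid x)$ satisfies*

$$\mathbb E[XX^\top\mid r]=HF_x+O(\sqrt H\log H).$$

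*Proof.* The $m$-step transition laws from any two contexts have a bounded ratio. For steering policies the bound is $(\min\pi_0)^{-2m}$, regardless of $\theta'$. By Doeblin's argument, the chain forgets its starting context at a uniform exponential rate.

The term at position $l$ therefore contributes $O(e^{-\mu l}+e^{-\mu(H-l)})$ to $\mathbb ES_f$ and to $\mathbb E\,rS_f$. Revealing one token changes the conditional expectation of $S_f$ by $O(1)$, so Azuma's inequality gives the moment bounds.

Let $P$ be the transition matrix and $\Pi$ its stationary projection. Both are smooth in $\theta'$, and $P^H-\Pi=(P-\Pi)^H$. Differentiating this product gives $H$ exponentially small terms. This proves the convergence of the pass rate and its gradient.

The score is a martingale with bounded increments, so $\mathbb EXX^\top=HF_x+O(1)$. Removing its last $C\log H$ increments changes $XX^\top$ by $O(\sqrt H\log H)$ in $L^1$. Conditioning on the earlier tokens changes the law of $r$ by $O(H^{-3})$. Both reward values have probability bounded away from zero on compact sets, which gives the last claim. □

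Write $\delta=\theta-\theta'$, and define the normalized on-policy noise $\zeta$ by $\sigma\zeta=\eta(\widehat g(\theta')-\mathbb E\widehat g(\theta'))$.

**Lemma 2.** *Let $\theta,\theta'$ range over a compact set. All moments of $\zeta$ are bounded. As $H\to\infty$ and $\theta'\to\theta^\circ$, its law converges to $\mathcal N(0,\Sigma(\theta^\circ))$, where $\Sigma=n^{-1}\mathbb E_x[\mathbb E(A_1^2\mid x)F_x]$. If $c$ is bounded, regression satisfies, with overwhelming probability,*

$$\eta\widehat g(\theta)=\eta\nabla J(\theta')+\sigma\zeta-cG(\theta')\delta+e,\qquad |e|\le H^{-2}+H^\varepsilon B^{-1/2}|\delta|+C|\delta|^2.\tag{2}$$

*For the explicit objective, (2) holds when $|\delta|\le H^{-3/4}$, with $C|\delta|^2$ replaced by $H^{1/2+\varepsilon}|\delta|^2$.*

*Proof.* At $\delta=0$, both per-response gradients equal $A_iX_i$. Let $p$ be the pass rate at length $H$. Then $\mathbb E[X\mathbf 1_{r=1}]=-\mathbb E[X\mathbf 1_{r=0}]=\nabla p$. With $j'\sim\mathrm{Bin}(n-1,p)$,

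$$\mathbb E[A_iX_i\mid x]=\big(1-\mathbb E[V(j'+1)-V(j')]\big)\nabla p=\psi'(p)\nabla p.$$

Hence $\mathbb E\widehat g(\theta')$ is exponentially close to $\nabla J(\theta')$.

Given the prompt and rewards, the scores in a group are independent. Their means are $O(1)$ and their second moments are $HF_x+o(H)$. The group gradient divided by $\sqrt H$ thus has covariance tending to $\Sigma$ and bounded moments. Rosenthal's inequality and Lyapunov's central limit theorem give the claims about $\zeta$.

By Lemma 1, with overwhelming probability every response has $|X_i|\le H^{1/2+\varepsilon}$ and

$$Y_i:=\nabla^2\log\pi_{\theta'}(y_i\mid x)=-HF_x+O(H^{1/2+\varepsilon}).$$

Second and third derivatives are $O(H)$ deterministically. In particular,

$$\big|\beta\log q_i\,\nabla\log\pi_\theta(y_i\mid x)\big|\le C\beta|\delta|\big(H^{1/2+\varepsilon}+H|\delta|\big)^2.\tag{3}$$

After multiplication by $\eta$, this fits within the error in (2).

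The rest of the regression gradient is $A_iX_i+A_iY_i\delta+O(H|\delta|^2)$. The group average of $A_i$ is $j/n-V(j)$. The mini-batch average of $A_iY_i/H$ is therefore $-G+O(H^\varepsilon B^{-1/2})$, which proves (2).

For the explicit objective, $q_i=1+\langle X_i,\delta\rangle+O(H^{1+2\varepsilon}|\delta|^2)=1+o(1)$. Apart from the term controlled by (3), its gradient is

$$q_i\big(A_i-\xi(q_i-1)\big)\nabla\log\pi_\theta=A_iX_i+\big[A_iY_i+(A_i-\xi)X_iX_i^\top\big]\delta+O(H^{3/2+3\varepsilon}|\delta|^2).$$

By Lemma 1, the bracket has mean $-HG+O(\sqrt H\log H)$, because the two terms containing $A_i$ cancel at order $H$. The bracket divided by $H$ has bounded moments, so its mini-batch average is within $H^\varepsilon B^{-1/2}$ of its mean. Since $\varepsilon$ was arbitrary, the lemma follows. □

### A.2 The stability window and the limiting flow

Within a round, let $\delta_k$ be the displacement after $k$ steps and $\Delta_k$ the $k$th step. Set $\delta_0=0$, and let $\Delta_0$ be the incoming momentum. For a symmetric matrix $S$, the linear recursion $\Delta_{k+1}=\gamma\Delta_k-S\delta_k+f_k$ has solution

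$$\delta_k=\gamma u_k(S)\Delta_0+\sum_{i<k}u_{k-i}(S)f_i,\qquad \Delta_k=\gamma w_k(S)\Delta_0+\sum_{i<k}w_{k-i}(S)f_i,\tag{4}$$

as induction on $k$ shows.

*Proof of Proposition 1.* The $u_k$ and $w_k$ are polynomials in $-s$ with nonnegative coefficients. We have $w_K(0)=\gamma^{K-1}$, and $w_K$ is nonconstant for $K\ge2$. This proves the claims about $R$ and $\Phi$ for $s\le0$. For fixed $s<0$, the inequality $w_{k+1}\ge|s|u_k$ forces $u_k,w_k\to\infty$. Hence $s_*\to0$.

Now let $0\le s<2(1-\gamma)$ and take constant forcing $f$. Multiply the scalar recursion by $\Delta_{k+1}$ and sum, using $2\delta_k\Delta_{k+1}=\delta_{k+1}^2-\delta_k^2-\Delta_{k+1}^2$ and $2\Delta_k\Delta_{k+1}\le\Delta_k^2+\Delta_{k+1}^2$. This gives

$$f\delta_K\ge\Big(1-\gamma-\frac s2\Big)\sum_{k=1}^K\Delta_k^2+\frac\gamma2(\Delta_K^2-\Delta_0^2).$$

Taking $f=0$ and $\Delta_0=1$ shows $|R|<1$ when $\gamma>0$, and $R=0$ when $\gamma=0$. Taking $f=1$ and $\Delta_0=u_K/(1-R)$ gives $\Delta_K=\Delta_0$ and $\Phi=\delta_K>0$. For resets, take $f=1$ and $\Delta_0=0$. □

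*Proof of Theorem 1.* The flow increases $J$ because $\Phi\succ0$. Stop the run when it leaves a compact neighborhood of the path on which $\|R(cG)\|\le1-\mu$. Put $\bar\sigma=H^\varepsilon(BH)^{-1/2}$.

Equations (2) and (4) and the contraction of $R$ show inductively that all steps and within-round displacements are $O(\bar\sigma)$. Since $\alpha>1/2$, we have $\bar\sigma\ll H^{-3/4}$, and each error in (2) is $O(H^{3\varepsilon-\alpha-1/2})=o(1/H)$. Also $|\log q_i|=O(H^{2\varepsilon}B^{-1/2})$, which proves the claim about ratios.

Evaluate all polynomials at $cG(\theta_t)$ and write $f_t=\eta\nabla J(\theta_t)$. Then

$$v_{t+1}=Rv_t+u_Kf_t+\sigma\zeta_t'+o(1/H),\qquad\theta_{t+1}-\theta_t=\gamma u_Kv_t+Uf_t+\sigma\zeta_t''+o(1/H),$$

where $\zeta_t',\zeta_t''$ are martingale differences with bounded variance.

We remove the momentum by the perturbed-state method of stochastic approximation (Kushner and Yin, 2003). Let $Q(\theta)=\gamma u_K(1-R)^{-1}$, evaluated at $cG(\theta)$, and put $\tilde\theta_t=\theta_t+Q(\theta_t)v_t$. For resets, $v_t=0$ and we take $Q=0$. The terms in $v_t$ cancel, and the change in $Q$ contributes $O(\bar\sigma^2)=o(1/H)$. Therefore

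$$\tilde\theta_{t+1}-\tilde\theta_t=\Phi f_t+\sigma(\zeta_t''+Q\zeta_t')+o(1/H).$$

Over $TH$ rounds the martingale has variance $O(H\sigma^2)=O(1/B)$, so it vanishes uniformly by Doob's inequality. The limiting vector field is Lipschitz on the neighborhood, and $\tilde\theta_t-\theta_t\to0$. Grönwall's inequality gives the approximation up to the stopping time. It also shows that, with probability tending to one, the run is never stopped. □

### A.3 Training beyond the threshold

*Proof of Theorem 2.* Evaluate all polynomials at $cG(\theta^\circ)\preceq0$. Then $u_k\succeq1$, and $R$ has spectrum in $(0,\lambda]$. Let $\zeta_{t,0},\dots,\zeta_{t,K-1}$ be the noises of round $t$, and set

$$\zeta_t=\sum_kw_{K-k}\zeta_{t,k},\qquad N_t=1+\sum_k|\zeta_{t,k}|.$$

Stop the run if $|\theta_t-\theta^\circ|+|v_t|>1$. Before this time, (2) and (4) give

$$v_{t+1}=Rv_t+\sigma\zeta_t+O(e_t),\qquad \delta_{t,k}=\gamma u_kv_t+O(\sigma N_t+e_t),\tag{5}$$

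where

$$e_t=\big(H^{-\mu}+|\theta_t-\theta^\circ|+|v_t|\big)\big(|v_t|+\sigma N_t\big).$$

The reward gradient is part of $e_t$, since $\eta=O(H^{-\mu}\sigma)$. Because $\mathbb E(A_1^2\mid x)>0$ for every prompt, the range of $\Sigma(\theta^\circ)$ contains that of $G(\theta^\circ)$.

*Part (a).* First, $|v_t|\le4\lambda\varrho/\gamma$ until the run leaves the ball. Suppose this holds at $t$ and that $\theta_t,\theta_{t+1}$ are both in the ball. For small $\varrho$ and large $H$, the second equation in (5) gives $\gamma|v_t|\le3\varrho$. The first then gives the bound at $t+1$.

Let $P_+$ and $P_-$ project onto the eigenspaces of $R$ with eigenvalues above and below one. Put $h(v)=|P_+v|-|P_-v|$ and $h_t=h(v_t)$. For some $\mu\in(0,1)$ we have $h(Rv)\ge h(v)+2\mu|v|$. Thus, for small $\varrho$ and before exit,

$$h_{t+1}\ge h_t+\mu|v_t|-C\sigma N_t,\qquad |v_t|\ge|h_t|.\tag{6}$$

Fix a large constant $\Lambda$. From any state, we consider three stages, counting an earlier exit as a success.

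1. Iterate $h_{t+1}\ge(1-\mu)h_t-C\sigma N_t$ for $C\log H$ rounds. Markov's inequality gives $h_t\ge-\Lambda\sigma$ with probability at least $1/2$.

2. Suppose $h_t\ge-\Lambda\sigma$. If $|v_t|\ge\Lambda'\sigma$ for a sufficiently large $\Lambda'$, then (6) gives $h_{t+1}\ge\Lambda\sigma$ with probability at least $1/2$. Otherwise (5) gives
$$h_{t+1}/\sigma\ge h(\zeta_t)-C\Lambda'-(C\varrho+o(1))(\Lambda'+N_t).$$
The range of $P_+$ lies in that of $\Sigma(\theta^\circ)$, and $w_1=1$. For some $\Lambda''$, the open event $\{h(\zeta_t)>\Lambda+C\Lambda'+1,\ N_t<\Lambda''\}$ therefore has positive probability under the Gaussian limit. These constants do not depend on $\varrho$. By Lemma 2, for small $\varrho$ and large $H$, we get $h_{t+1}\ge\Lambda\sigma$ with probability bounded below.

3. Suppose $h_t\ge\Lambda\sigma$. Iterating (6) gives
$$h_{t+k}\ge(1+\mu)^k\sigma\Big(\Lambda-C\sum_{i<k}(1+\mu)^{-i-1}N_{t+i}\Big).$$
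With probability at least $1/2$, the bracket stays above $\Lambda/2$ until exit. The bound on $|v_t|$ then forces exit within $C\log H$ rounds.

Each block of $C\log H$ rounds thus produces an exit with conditional probability bounded below. This proves (a).

*Part (b).* Note that $t_H=O(\log H)$. The sum $\sum_{t\le t_H}\lambda^{-t}N_t$, taken up to the stopping time, has bounded expectation. It suffices to work on the event that it is at most an arbitrary constant $\Lambda$. Put $W_t=v_t/(\sigma\lambda^t)$, so that

$$W_{t+1}=(R/\lambda)W_t+\lambda^{-t-1}\zeta_t+O\big(e_t/(\sigma\lambda^t)\big).$$

As long as $|W_t|\le C\Lambda$, (5) gives $|\theta_t-\theta^\circ|+|v_t|=O(\sigma\lambda^t)$. The error terms then sum to $O(t_HH^{-\mu}+\varrho_H)=o(1)$. Since $\|R/\lambda\|=1$, the bound on $W_t$ persists by induction and the run is not stopped. Hence, uniformly for $t\le t_H$,

$$W_t=\sum_{i<t}(R/\lambda)^{t-1-i}\lambda^{-i-1}\zeta_i+o(1).$$

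Powers of $R/\lambda$ converge to the projection $P_E$. Any fixed number of the $\zeta_i$ converge jointly to independent centered Gaussians with covariance at least $\Sigma(\theta^\circ)$, and the tail of the sum is uniformly small in $L^1$. Thus $W_{t_H}$ converges in law to a centered Gaussian $W$ with support $E$. Also $W_{t_H-i}-W_{t_H}\to0$ for each fixed $i$. Summing the displacements in (5) gives

$$\frac{\theta_{t_H}-\theta^\circ}{\varrho_H}\Rightarrow\frac{\gamma u_K(s^\circ)}{\lambda-1}W,\qquad\frac{\delta_{t_H,k}}{\varrho_H}\Rightarrow\gamma u_k(s^\circ)W\quad(1\le k<K).$$

For every response in these mini-batches,

$$\log q_i=-\tfrac H2\,\delta^\top F_x(\theta^\circ)\delta+O(H^{1/2+\varepsilon}|\delta|)+o(H|\delta|^2).$$

If $\varrho_H\ge H^{-1/3}$, both errors are $o(H\varrho_H^2)$ in probability, and $H\varrho_H^2\to\infty$. Under the last hypothesis, $\min_xW^\top F_x(\theta^\circ)W>0$ almost surely. The largest ratio therefore tends to zero. □

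### A.4 Global collapse and the mean baseline

Define the centered score $X_i(\theta)=\nabla\log\pi_\theta(y_i\mid x)+H\nabla_\theta\mathrm{kl}_x(\theta',\theta)$. It has the form $S_f$ of Lemma 1. Let $\widehat{\mathrm{kl}}(\theta)$ be the mini-batch average of $(V_b(j)-j/n)\,\mathrm{kl}_x(\theta',\theta)$. Its weights lie in $[0,1]$. The regression gradient decomposes exactly as

$$\eta\widehat g(\theta)=c\,\nabla\widehat{\mathrm{kl}}(\theta)+\eta\operatorname{avg}_iA_iX_i(\theta)-\eta\beta\operatorname{avg}_i\log q_i\,\nabla\log\pi_\theta(y_i\mid x).\tag{7}$$

Given the other responses, $A_i$ is affine in $r_i$, so Lemma 1 gives $\mathbb EA_iX_i(\theta)=O(1)$. The middle term of (7) therefore has norm $\sigma N$, where $N$ has bounded conditional moments. For steering policies this holds on all of $\mathbb R^d$, because their token scores are bounded. In this subsection, $\bar\sigma=H^\varepsilon\sigma$, so $\sigma N\le\bar\sigma$ with overwhelming probability.

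*Proof of Proposition 2.* Stop the run outside a compact neighborhood of the flow. The first term of (7) vanishes. Applying Lemma 1 to $X_i(\theta)-X_i(\theta')$ shows that the second has mean $\eta(\nabla J(\theta')+O(|\delta|)+o(1))$. When $|\delta|\le C\bar\sigma$, (3) bounds the third by

$$C\eta\,\beta H\big(H^{2\varepsilon}\bar\sigma+H\bar\sigma^3\big)=o(\eta),$$

because $H\sigma^3=O(c^2/\sqrt{BH})$. By induction, all steps are $O(\bar\sigma)$.

The variable $\theta+\gamma v/(1-\gamma)$ has increments $\eta\widehat g/(1-\gamma)$. Over $T/\eta$ rounds, their martingale part has variance $O(\sigma^2/\eta)=O(c/B)\to0$. Doob's and Grönwall's inequalities finish the proof. □

*Proof of Theorem 3.* We show that the run can enter $Z$ only at a speed bounded below, and that such a speed prevents it from staying or returning soon.

*Step 1: Radial inequalities.* Token scores are bounded, so the last term of (7) is at most $Cc\beta H|\delta|$ and the other two are $O(c)$. Since $c\beta H\to0$, induction gives $|v|,|\delta|\le Cc$ throughout the run. The last term is therefore $o(1)\min(|\delta|,1)$.

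Let $\vartheta_k$ be consecutive iterates of (1). For any center $\vartheta^*$, let $\Gamma_k=|\vartheta_k-\vartheta^*|-|\vartheta_{k-1}-\vartheta^*|$, and let $\mathbf n_k$ be a unit vector along $\vartheta_k-\vartheta^*$. Convexity of the norm gives $\Gamma_{k+1}\ge\langle\mathbf n_k,\vartheta_{k+1}-\vartheta_k\rangle$ and $\langle\mathbf n_k,\vartheta_k-\vartheta_{k-1}\rangle\ge\Gamma_k$. Hence

$$\Gamma_{k+1}\ge\gamma\Gamma_k+\langle\mathbf n_k,\eta\widehat g(\vartheta_k)\rangle.\tag{8}$$

Within round $t$, take $\vartheta^*=\theta_t$. Each $\widehat{\mathrm{kl}}$ is convex and minimized at $\theta_t$, so its radial derivative is nonnegative. Thus $\Gamma_{k+1}\ge\gamma\Gamma_k-o(1)$. Some $\Gamma_k$ is at least $|\theta_{t+1}-\theta_t|/K$, and $|v_{t+1}|\ge\Gamma_K$.

Let $z_t$ be the length of the first step of round $t$. It differs from $\gamma|v_t|$ by at most $\sigma N$. We obtain

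$$|\theta_{t+1}-\theta_t|\le Cz_{t+1}+o(1).\tag{9}$$

*Step 2: Growth near $Z$.* The spanning condition gives $-G\succ0$. On compact sets, the Hessian of $\widehat{\mathrm{kl}}$ at $\theta_t$ is $-G(\theta_t)+o(1)$ with overwhelming probability. Its third derivatives are bounded, and its radial derivative is nondecreasing.

In either case of the theorem, we can therefore choose a compact neighborhood $Z'$ of $Z$ and constants $\bar s>s_*$ and $\varrho_1>0$ such that, for $\theta_t\in Z'$,

$$\Gamma_{k+1}\ge\gamma\Gamma_k+\bar s\min(|\delta_k|,\varrho_1)-\sigma N.$$

This absorbs the last term of (7). In particular, the error in (9) improves to $C\bar\sigma$ when $\theta_t\in Z'$.

Evaluate $u_k,w_k$ at $-\bar s$, and put $\varrho_2=\varrho_1/u_K$ and $\ell=\min(z_t,\varrho_2)$. Starting from $\Gamma_1=|\delta_1|=z_t$, induction gives $\Gamma_k\ge w_k\ell$ and $|\delta_k|\ge u_k\ell$, up to a constant multiple of the accumulated noise. With $\lambda=R(-\bar s)>1$, this yields

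$$z_{t+1}\ge\lambda\min(z_t,\varrho_2)-\sigma N_t\qquad(\theta_t\in Z').\tag{10}$$

Here $N_t$ has bounded moments given the history through the first step of round $t$.

*Step 3: No slow visits.* Call round $t$ *slow* if $\theta_t\in Z'$ and $z_t<\varrho_2$. Fix a large $\Lambda$. The first step of a round is a vector determined by the past plus $\sigma\zeta$. Since $\Sigma\succ0$ on $Z'$, Lemma 2 shows that the component of $\zeta$ along that vector exceeds $\Lambda$ with probability bounded below. If the vector is zero, any direction will do. On this event, $z_t\ge\Lambda\sigma$.

With further probability at least $1/2$, we have $\sum_i\lambda^{-i-1}N_{t+i}\le\Lambda/2$. Then (10) gives $z_{t+i}\ge\lambda^i\Lambda\sigma/2$ as long as the rounds remain slow. Each block of $C\log H$ rounds thus contains a round that is not slow, with conditional probability bounded below. Put $L=\lceil\log^3H\rceil$. By a union bound, with probability tending to one there are no $L$ consecutive slow rounds before $H^2$.

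Now suppose $t\ge L$, $\theta_t\in Z$, and $z_t\le\varrho_3$, where $\varrho_3$ is a sufficiently small constant. We claim that for $i\le L$,

$$z_{t-i}\le\lambda^{-i}\varrho_3+C\bar\sigma,\qquad|\theta_{t-i}-\theta_t|\le C\Big(\varrho_3\sum_{l<i}\lambda^{-l}+i\bar\sigma\Big).$$

Given these bounds at $i$, (9) places $\theta_{t-i-1}$ in $Z'$, since $L\bar\sigma\to0$. Then (10) and the improved form of (9) give the bounds at $i+1$. The claim produces $L$ consecutive slow rounds, a contradiction. Therefore

$$z_t>\varrho_3\quad\text{whenever }L\le t<M\text{ and }\theta_t\in Z.\tag{11}$$

*Step 4: Case (a).* In a round covered by (11), the second gradient is evaluated at $|\delta_1|>\varrho_3$. Convexity and (7) give $|\eta\widehat g|\ge\mu c$. One of the first two steps then has length at least $\mu c/2$, so some iterate of the round has norm at least $\mu c/4$.

Now apply (8) with center zero. For every context,

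$$\langle\theta,\mathbb E_{\pi_\theta}\phi\rangle=\mathrm{KL}(\pi_\theta\|\pi_0)+\log\mathbb E_{\pi_0}e^{\langle\theta,\phi\rangle}\ge\max_a\langle\theta,\phi(x,a)\rangle-C.$$

The gradient of $\mathrm{kl}_x$ is an average of the vectors $\mathbb E_{\pi_\theta}\phi-\mathbb E_{\pi_{\theta'}}\phi$. Hence $\langle\theta,\nabla\widehat{\mathrm{kl}}(\theta)\rangle\ge-C$ for all $\theta,\theta'$. While $|\vartheta_k|\ge\mu c/8$, (8) gives $\Gamma_{k+1}\ge\gamma\Gamma_k-C$, including across rounds.

At the first iterate of the round with norm at least $\mu c/4$, we have $\Gamma_k>0$. From then on the norm falls by at most $C/(1-\gamma)$ per step, until it drops below $\mu c/8$. Returning to $Z$ therefore takes at least $c/C$ rounds. At most $L+1+CM/c=o(M)$ rounds lie in $Z$.

*Step 5: Case (b).* In a round covered by (11), suppose the first step is positive. The other sign is symmetric. While $\delta\ge0$, the first term of (7) is nonnegative, so

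$$\Delta_{k+1}\ge\gamma\Delta_k-\bar\sigma-o(1)\delta_k.$$

By induction, each step is at least $\gamma/2$ times the preceding one as long as that step exceeds $C\bar\sigma$. This uses $0\le\delta_k\le K(2/\gamma)^K\Delta_k$, and it continues across rounds. The parameter is thus increasing for at least $\mu\log H$ rounds.

By (11), at most $1+\operatorname{diam}(Z)/\varrho_3$ of those rounds start in $Z$. The total number of rounds in $Z$ is at most $L+C+CM/\log H=o(M)$. □

### A.5 The two-token separation

*Proof of Theorem 4.* This is a steering policy with $d=1$, $F=p/2$, and $G=-pD_b(p)/2$. The condition $\beta\le H^{-3}$ ensures $c^2\beta H\to0$. The pass rate is strictly decreasing in $|\theta|$ and tends to zero, so its positive superlevel sets are compact.

For $b<\infty$, $D_b$ is the Bernstein polynomial of the concave sequence $V_b(j)-j/n$. It is therefore concave, positive on $(0,1)$, and zero at one. It follows that $D_b(p)/(1-p)$ is nondecreasing, so $pD_b(p)$ is strictly increasing on $(0,1/2]$.

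For (a), it suffices to treat subsequences along which $c$ converges in $[0,\infty]$. If the limit is infinite, apply Theorem 3(a) to $Z=\{p\ge\epsilon/2\}$. If it is finite and $cG(\theta_0)>-s_*$, Theorem 1 on a short interval gives $\max_{t<M}|\theta_t-\theta_0|\to0$, because $M=o(H)$. In the remaining case, $cG<-s_*$ on $Z=\{p\ge p(\theta_0)+\epsilon/2\}$, and Theorem 3(b) applies.

For (b), we have $J=(1-1/n)p$, whose gradient flow converges to $\theta=0$. Apply Proposition 2 with $M=\lfloor T/\eta\rfloor$ and $T$ large.

For (c), $\Phi(cG)\ge1$ wherever $p<p_c$. The flow of Theorem 1 therefore reaches every level between $p(\theta_0)$ and $p_c$ in finite time. Theorem 3(b) with $Z=\{p\ge p_c+\epsilon/2\}$ gives the ceiling. With resets, $s_*=\infty$ and $\Phi=U\ge1$ along the whole path, so the flow converges to $\theta=0$. □
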